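\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}

\title[Asymptotic Bias of the Friedman--Rafsky Test]{The Friedman--Rafsky Test with Unequal Sample Proportions Is Asymptotically Biased in Every Dimension $d\geq 8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

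\begin{document}

\begin{abstract}
The two-sample test based on nearest neighbors is known to become asymptotically biased at dimension $8$. We prove that the Friedman--Rafsky test, which is based on the minimum spanning tree, is asymptotically biased in every dimension $d\geq8$ when the limiting sample proportions are unequal. This happens at every continuously differentiable density that vanishes at infinity and has a moment of some positive order. For example, in the normal scale problem with $d\geq 9$, a decrease of the variance in the smaller sample by $\theta_N$, with $N^{-1/2+2/d}\ll\theta_N\ll N^{-2/d}$, is detected with probability tending to $0$. An increase of the same size is detected with probability tending to $1$. The main step is a lower bound of order $N^{1-2/d}$, with an explicit constant that is positive for $d\geq7$, on the excess degree of the tree where the density is high. It rests on a comparison inequality in which all long-range effects have the same sign, so no quantitative estimate on critical percolation is needed. We do not prove a matching upper bound, and the question of bias in dimensions $4$ to $7$ is left open.
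\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_{N_1}$ and $Y_1,\ldots,Y_{N_2}$ be independent samples from densities $f$ and $g$ on $\R^d$, and suppose we wish to decide whether $f=g$. The dimension $d\geq2$ is fixed and $N=N_1+N_2\to\infty$. Except in Theorem~\ref{thm:fixed}, we assume that
\begin{equation}\label{eq:pq}
p_N:=N_1/N\to p\in(0,1),\qquad q_N:=N_2/N\to q:=1-p.
\end{equation}

A graph-based test joins nearby points of the pooled sample and rejects when few edges run between the two samples. Friedman and Rafsky \cite{FR} used the minimum spanning tree (MST) for this purpose, and Schilling \cite{Sch} and Henze \cite{Henze} studied the $K$-nearest neighbor ($K$-NN) graph. The Friedman--Rafsky (FR) test is consistent against every fixed alternative under \eqref{eq:pq} \cite{HP}, and it has no power against regular parametric alternatives at distance $N^{-1/2}$ \cite{B19}.

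For the $K$-NN test, Bhattacharya \cite{B20} described what happens between these two scales. The detection threshold is $N^{-1/4}$ up to dimension $8$. In dimension $8$ the test becomes \emph{asymptotically biased}: its limiting power is below its level along some sequences of alternatives. For $d\geq9$ it detects some directions at distance $N^{-1/2+2/d}$, while in the opposite directions its power tends to zero until the distance reaches $N^{-2/d}$. Kanekar \cite{Kan} extended this analysis to growing $K$, and Chen \cite{Chen} treated the nearest neighbor graph when $d$ is proportional to $\log N$. None of these results applies to the MST. The loss of power of the FR test against scale changes in high dimensions was observed, and explained geometrically, by Chen and Friedman \cite{CF}; see also \cite{CCS} for the effect of unequal sample sizes. In this paper we prove that the FR test is biased in all the dimensions in which \cite{B20} found the $K$-NN test to be.

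\subsection{The Friedman--Rafsky test}

For a finite set $S$ with distinct interpoint distances, let $\cT(S)$ be its MST, and let $\deg(x)$ be the degree of $x$ in $\cT(S)$. Let $T_N$ count the edges in the MST of the pooled sample that join an $X$ to a $Y$. Under the null, $N^{-1/2}(T_N-2N_1N_2/N)$ converges in distribution to $N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=4p^2q^2+pq(p-q)^2\Var(\Delta)
\end{equation}
and $\Delta$ has the limiting degree distribution of the MST, which does not depend on $f$ \cite{HP,SSE}. With $z_\alpha=\Phi^{-1}(\alpha)$, the FR test rejects when
\begin{equation}\label{eq:test}
\frac1{\sqrt N}\Big(T_N-\frac{2N_1N_2}{N}\Big)\leq\sigma z_\alpha .
\end{equation}

\subsection{Degrees and stabilization}

When $p\neq q$, the first-order effect of an alternative with score $\psi$ on $T_N$ is proportional to the \emph{excess degree}
\begin{equation}\label{eq:H}
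H(\psi,S):=\sum_{x\in S}\psi(x)\,(\deg(x)-2)
\end{equation}
of the pooled sample. This quantity is $o(N)$, and local power depends on its size and sign. For nearest neighbor graphs, the tendency of central points to have large degree is known as hubness \cite{RNI}. In \cite{B20} the analogue of \eqref{eq:H} is obtained by expanding a closed formula for the probability that two points are adjacent.

The MST has no such formula. Two points at distance $\ell$ are adjacent exactly when no chain of shorter steps connects them, and the relevant values of $\ell$ include the critical radius of continuum percolation. Inserting a point can therefore delete an edge far away. The distance to that edge is finite almost surely \cite{KL,Lee}, but an expansion to order $N^{-2/d}$ involves its second moment. Our approach does not require this moment to be finite.

\subsection{Summary of results}

We write $a_N\ll b_N$ for $a_N/b_N\to0$. The alternatives we consider have a likelihood ratio that is a monotone function of $f$. They include scale changes of any normal distribution. The results below hold under the smoothness and tail conditions of Assumption~\ref{ass}.

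\begin{enumerate}
\item For $d\geq7$ and $u$ nondecreasing, the excess degree $H(u\circ f,\cdot)$ of a sample from $f$ is at least an explicit positive multiple of $N^{1-2/d}$ (Theorem~\ref{thm:degree} and Proposition~\ref{ppn:constant}).

\item For $p\neq q$ and $d\geq8$, the FR test is asymptotically biased (Theorem~\ref{thm:power}). For $d\geq9$, its power tends to $1$ in one direction as soon as the distance to the null is much larger than $N^{-1/2+2/d}$. In the other direction its power tends to $0$ from that scale up to a constant multiple of $N^{-2/d}$. Such directions exist at every $C^1$ density that vanishes at infinity and has a moment of some positive order (Corollary~\ref{cor:every}).

\item For $d\geq7$ and $N^{4/d}\ll N_2\ll N^{1-2/d}$, the power at levels $\alpha\leq1/2$ tends to $0$ against some \emph{fixed} alternatives, including pairs of normal distributions (Theorem~\ref{thm:fixed}).
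\end{enumerate}

Our upper bound on the excess degree is only $O_P(N^{1-1/d})$. It shows that the test is not biased along these alternatives when $d\leq3$, but it does not settle $4\leq d\leq7$. For $d\geq9$ it brackets the two detection thresholds without determining them. Thus we prove that the gain and the loss found in \cite{B20} are at least as large, in order, for the FR test. We do not prove that they are equal.

\subsection{Organization}

Section~\ref{sec:degree} states the degree inequality. Section~\ref{sec:power} gives the results on power, an outline of the proof, and examples. The proofs are in Appendices~\ref{app:degree} and~\ref{app:power}.

\section{Degrees in the minimum spanning tree}\label{sec:degree}

\begin{assumption}\label{ass}
The function $u:(0,\infty)\to\R$ is nondecreasing and $C^1$, and $su'(s)$ is bounded on bounded sets. The variable $u(f(X))$, $X\sim f$, is not constant. One of the following holds.
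\begin{enumerate}
\item[(a)] For some $0<c_0<c_1$, the set $\{f\geq c_0\}$ is compact, $f$ is $C^1$ on a neighborhood of it, and $u$ is constant on $(0,c_1]$. Also $\int\|x\|^\eta f(x)\dd x<\infty$ for some $\eta>0$. We extend $u$ to $0$ by continuity.
\item[(b)] The density $f$ is positive and $C^1$, with $\|\nabla\log f(x)\|\leq C(1+\|x\|)^C$ and $f(x)\leq Ce^{-\|x\|^\eta}$ for some $C,\eta>0$.
\end{enumerate}
\end{assumption}

For $d\geq3$ define
\begin{equation}\label{eq:D}
D:=\frac1{2d}\int u'(f(x))\,\|\nabla f(x)\|^2f(x)^{-2/d}\dd x,
\end{equation}
where in case (a) the integral is over $\{f\geq c_1\}$. Then $D$ is finite. It is positive because $u\circ f$ is a nonconstant $C^1$ function.

The constant in our bound is defined through a Poisson process $\cP$ of unit intensity on $\R^d$. For any locally finite $S$, declare
\begin{equation}\label{eq:msf}
\{a,b\}\in\cT(S)\iff\text{no path in $S$ from $a$ to $b$ has all its steps shorter than }\|a-b\|.
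\end{equation}
For finite $S$ this is the MST, and for $\cP$ it is the minimal spanning forest \cite{AS,A1}. Let $\cN$ be the set of neighbors of $0$ in $\cT(\cP\cup\{0\})$. Let $\cD=\cT(\cP)\setminus\cT(\cP\cup\{0\})$ be the set of edges deleted by inserting $0$. Put
\begin{equation}\label{eq:Lambda}
\Lambda_d:=\E\sum_{\{a,b\}\in\cD}\big(\|a\|^2+\|b\|^2\big)-\E\sum_{y\in\cN}\|y\|^2 .
\end{equation}
The second expectation is finite. We allow the value $\Lambda_d=+\infty$.

\begin{thm}\label{thm:degree}
Let $d\geq5$, suppose Assumption~\ref{ass} holds, and let $\cZ_N$ consist of $N$ independent points with density $f$. For every real $\lambda<\Lambda_d$,
\[
\P\big(H(u\circ f,\cZ_N)\geq\lambda D\,N^{1-2/d}\big)\to1 .
\]
\end{thm}

The theorem is useful when $\Lambda_d>0$. Let $V_d$ be the volume of the unit ball.

\begin{ppn}\label{ppn:constant}
For every $d\geq2$,
\[
\Lambda_d\geq s_dV_d^{-2/d},\qquad s_d:=\frac{2d}{d+2}-\Big(\frac12+2^{2/d}\Big)\Gamma\Big(1+\frac2d\Big).
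\]
Moreover, $s_d>0$ for all $d\geq7$.
\end{ppn}

Numerically, $s_8\approx0.069$, $s_{10}\approx0.153$ and $s_{20}\approx0.323$. As $d\to\infty$, $s_d\to1/2$.

\section{Power of the Friedman--Rafsky test}\label{sec:power}

\subsection{Power against local alternatives}

Under Assumption~\ref{ass}, consider for small $|\theta|$ the exponential family
\begin{equation}\label{eq:family}
f_\theta(x)=f(x)\exp\{\theta u(f(x))-\kappa(\theta)\},
\end{equation}
where $\kappa(\theta)$ normalizes the density. A positive $\theta$ moves mass toward the places where $f$ is large. Let $I=\Var u(f(X))$ for $X\sim f$, and set
\begin{equation}\label{eq:ab}
A:=\frac{(p-q)pq\,\Lambda_dD}{\sigma},\qquad B:=\frac{2p^2q^2I}{\sigma}.
\end{equation}
If $p>q$ and $d\geq7$, then $A\in(0,\infty]$ by Proposition~\ref{ppn:constant}.

\begin{thm}\label{thm:power}
Suppose Assumption~\ref{ass} and \eqref{eq:pq} hold, with $p>q$. Let $g=f_{\theta_N}$, where $0\neq\theta_N\to0$, and let $\beta_N$ be the power of the test \eqref{eq:test}.
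\begin{enumerate}
\item[(a)] Let $d=8$ and $N^{1/4}\theta_N\to h$.
\begin{itemize}
\item[--] If $h>0$, then $\limsup\beta_N\leq\Phi(z_\alpha-Ah+Bh^2)$. This is less than $\alpha$ for $0<h<A/B$.
\item[--] If $h<0$, then $\liminf\beta_N\geq\Phi(z_\alpha+A|h|+Bh^2)$.
\end{itemize}
\item[(b)] Let $d\geq9$.
\begin{itemize}
\item[--] If $N^{1/2-2/d}\theta_N\to h>0$, then $\limsup\beta_N\leq\Phi(z_\alpha-Ah)<\alpha$.
\item[--] If $N^{1/2-2/d}\theta_N\to+\infty$ and $\limsup N^{2/d}\theta_N<A/B$, then $\beta_N\to0$.
\item[--] If $N^{1/2-2/d}\theta_N\to h<0$, then $\liminf\beta_N\geq\Phi(z_\alpha+A|h|)>\alpha$.
\item[--] If $N^{1/2-2/d}\theta_N\to-\infty$, then $\beta_N\to1$.
\end{itemize}
\item[(c)] Let $d\geq2$.
\begin{itemize}
\item[--] If $|\theta_N|\ll\min(N^{-1/4},N^{-1/2+1/d})$, then $\beta_N\to\alpha$.
\item[--] If $|\theta_N|\gg\max(N^{-1/4},N^{-1/d})$, then $\beta_N\to1$.
\item[--] If $d\leq3$ and $N^{1/4}\theta_N\to h$, then $\beta_N\to\Phi(z_\alpha+Bh^2)$.
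\end{itemize}
\end{enumerate}
If $p<q$, the same statements hold for $g=f_{-\theta_N}$, with $|p-q|$ in place of $p-q$ in \eqref{eq:ab}.
\end{thm}

For $d\geq9$, the detection threshold in the favorable direction therefore lies between $N^{-1/2+1/d}$ and $N^{-1/2+2/d}$. In the unfavorable direction it lies between $N^{-2/d}$ and $N^{-1/d}$. As $d$ grows, the first exponent tends to the parametric value $1/2$ and the second tends to $0$.

\begin{cor}\label{cor:every}
Let $d\geq8$ and $p\neq q$. Let $f$ be a $C^1$ density that tends to zero at infinity and has a finite moment of some positive order. There are densities $g_N\neq f$, with $g_N/f\to1$ uniformly on $\{f>0\}$, against which the power of the test \eqref{eq:test} has upper limit less than $\alpha$. For $d\geq9$ they can be chosen so that the power tends to $0$.
\end{cor}

\begin{proof}
Take $0<c_0<c_1<\sup f$ and $u(s)=(s-c_1)_+^2$. Then Assumption~\ref{ass}(a) holds and $u\circ f$ is bounded. Apply Theorem~\ref{thm:power}.
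\end{proof}

The same proof covers a truncated normal density whose mode is interior to its support, since Assumption~\ref{ass}(a) asks for smoothness only where $f$ is large.

\subsubsection{Proof outline}

An increasing function of $f$ is a mixture of indicators of the sets $U=\{f>c\}$. For each level $c$ separately, we place the problem on a large torus and deform the constant intensity $Nc$ linearly into $Nf$. At the start, the mean excess degree of $U$ is $O(1)$ by translation invariance. The deformation only adds points inside $U$ and only removes points outside $U$.

An inserted point creates edges only at itself. Its distant effects are all deletions, and the total excess degree is always $-2$. Hence a point inserted deep inside $U$ cannot decrease the excess degree of $U$, and neither can a point removed far outside $U$. The only harmful terms come from new edges that cross the boundary of $U$. These are local and can be estimated. Keeping the helpful terms up to a large finite range gives Theorem~\ref{thm:degree}.

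For Proposition~\ref{ppn:constant}, note that an insertion deletes one edge on average, and that the forest has only one edge per unit volume. So the deleted edges cannot all be close to the inserted point. For $d\geq7$ this outweighs the new edges in \eqref{eq:Lambda}. Finally, the mean shift of $T_N$ is a linear term $\theta_NH$ minus a quadratic term $N\theta_N^2$, up to constants. Comparing both with $\sqrt N$ gives Theorem~\ref{thm:power}.

\subsection{Example: Normal scale}

Let $f$ be the $N(\mu,\Sigma)$ density and $u=\log$. Assumption~\ref{ass}(b) holds, and $f_\theta$ is the $N(\mu,\Sigma/(1+\theta))$ density. No truncation is needed. When $\Sigma$ is the identity,
\[
I=\frac d2,\qquad D=\pi\Big(1-\frac2d\Big)^{-d/2-1}\geq\pi e .
\]
Also $V_d^{-2/d}=\Gamma(1+d/2)^{2/d}/\pi\geq d/(2\pi e)$. Therefore
\[
\frac AB=\frac{(p-q)\Lambda_dD}{2pq\,I}\geq\frac{(p-q)s_d}{2pq}.
\]
Suppose $d\geq9$ and $p>q$. If the smaller sample has variance $1/(1+hN^{-2/d})$ with $0<h<(p-q)s_d/(2pq)$, the power tends to $0$. If it has variance $1+\delta_N$ with $N^{-1/2+2/d}\ll\delta_N\ll1$, the power tends to $1$.

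\subsection{Fixed alternatives with unbalanced samples}

The consistency theorem of Henze and Penrose \cite{HP} assumes \eqref{eq:pq}. Without this assumption, the excess degree can overwhelm a fixed difference between the distributions.

\begin{thm}\label{thm:fixed}
Let $d\geq7$ and $N^{4/d}\ll N_2\ll N^{1-2/d}$. Suppose Assumption~\ref{ass} holds with $u\geq0$, and that $g=f\cdot(u\circ f)$ is a density. Then
\[
\P(T_N>2N_1N_2/N)\to1 .
\]
Consequently, every test that rejects only when $T_N$ is at most its null mean has power tending to $0$.
\end{thm}

This applies to $f=N(\mu,\Sigma)$ and $g=N(\mu,s\Sigma)$ for any fixed $0<s<1$, since $g/f$ is then a multiple of a positive power of $f$.

\appendix

\section{Proof of Theorem~\ref{thm:degree} and Proposition~\ref{ppn:constant}}\label{app:degree}

Below, $C$ denotes a positive constant that does not depend on $N$ and may change from line to line. The length of an edge $e$ is $|e|$. We use the Mecke formula and the perturbation formula for Poisson processes \cite[Chapters 4 and 19]{LP}.

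\subsection{Preliminaries}

Point sets lie in $\R^d$ or in a flat torus, and have distinct interpoint distances. Two standard facts follow from \eqref{eq:msf}.
\begin{enumerate}
\item[(T1)] If $S\subset S'$, every edge of $\cT(S')$ with both ends in $S$ belongs to $\cT(S)$. Hence inserting a point $z$ into a nonempty finite set creates some number $k$ of edges, all at $z$, and deletes $k-1$ edges.
\item[(T2)] Cover $\R^d$ by finitely many cones of angular diameter less than $\pi/3$. A neighbor of $x$ is the point nearest to $x$ in any of these cones, placed at $x$, that contains it. Hence degrees are bounded by a constant. If $x$ has an edge of length at least $v$, then one of the cones at $x$ has no other point at distance less than $v$.
\end{enumerate}
In particular, inserting, removing or moving one point changes a bounded number of edges.

An \emph{$\ell$-cluster} is a component of the graph that joins points at distance at most $\ell$. Our only input from percolation is Alexander's theorem \cite{A2}: almost surely, for all $\ell>0$ simultaneously, $\cP$ has at most one infinite $\ell$-cluster. The next lemma collects consequences that are essentially in \cite{AS,KL,Lee}. We include the proof.

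\begin{lem}\label{lem:local}
The following hold.
\begin{enumerate}
\item[(a)] For every $r$ there is an almost surely finite $R$ with the following property. If $S$ agrees with $\cP$ on $B(0,R)$, then $\cT(S)$ and $\cT(\cP)$ have the same edges inside $B(0,r)$, and so do $\cT(S\cup\{0\})$ and $\cT(\cP\cup\{0\})$.
\item[(b)] Almost surely $|\cD|=|\cN|-1$ and
\begin{equation}\label{eq:lengths}
\sum_{e\in\cD}|e|^2\geq\sum_{y\in\cN}\|y\|^2-\min_{y\in\cP}\|y\|^2 .
\end{equation}
\item[(c)] $\E|\cN|=2$, and the midpoints of the edges of $\cT(\cP)$ have intensity $1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider two points $a,b$ of $\cP$, or of $\cP\cup\{0\}$, and the graph of steps shorter than $\|a-b\|$. Adding finitely many points cannot increase the number of infinite components. So by the Mecke formula and uniqueness, this graph has at most one infinite component, almost surely for all such pairs. Either a finite path joins $a$ to $b$, or one of them lies in a finite component that misses the other. Both events are witnessed inside a bounded ball. There are finitely many pairs in $B(0,r)$.

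(b) Let $S_n=\cP\cap B(0,n)$. By (a) and (T2), the neighbors of $0$ in $\cT(S_n\cup\{0\})$ are exactly $\cN$ for large $n$. Suppose that inserting $0$ deletes an edge $e$ from $\cT(S_n)$. The path between the ends of $e$ in the new tree has steps shorter than $|e|$, so it passes through $0$, along two neighbors $y,y'\in\cN$. It follows that $|e|$ is the smallest $\ell$ for which $y$ and $y'$ lie in one $\ell$-cluster of $S_n$. Call this number $\ell_n(y,y')$.

The sequence $\ell_n(y,y')$ is nonincreasing. Let $\ell$ be its limit. If the sequence is not eventually constant, then $y$ and $y'$ lie in different $\ell$-clusters of $\cP$. One of these is finite, and hence at distance greater than $\ell$ from the rest of $\cP$. This contradicts $\ell_n(y,y')\to\ell$. Since distances are distinct, the deleted edges eventually belong to a fixed finite set. By (a), they are eventually exactly $\cD$.

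Now (T1) gives $|\cD|=|\cN|-1$. The MST depends only on the order of the distances, so it also minimizes the sum of squared lengths. Comparing $\cT(S_n\cup\{0\})$ with the tree obtained from $\cT(S_n)$ by joining $0$ to its nearest point gives \eqref{eq:lengths}.

(c) On a torus with a unit Poisson process, the mean degree of an inserted point tends to $2$ as the torus grows, by the Mecke formula. By (a) and (T2) it also tends to $\E|\cN|$. By stationarity, the intensity of edges is half the mean degree.
\end{proof}

\subsection{Proof of Proposition~\ref{ppn:constant}}

Put $\gamma=2/d$, and let $m_e$ be the midpoint of $e$. By Lemma~\ref{lem:local}, $\E|\cD|=1$. Since $\cD\subset\cT(\cP)$, the expected number of $e\in\cD$ with $\|m_e\|\leq r$ is at most $V_dr^d$. Hence
\begin{equation}\label{eq:mid}
\E\sum_{e\in\cD}\|m_e\|^2\geq\int_0^\infty2r(1-V_dr^d)_+\dd r=\frac{V_d^{-\gamma}}{1+\gamma}.
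\end{equation}

To bound the new edges we count clusters, as in \cite{AB}. Let $Q$ be a cube. The number of edges of $\cT(\cP\cap Q)$ longer than $r$ is at most the number of $r$-clusters of $\cP\cap Q$. The leftmost point of a cluster has no other point of $\cP\cap Q$ in the left half of its ball of radius $r$. Use (T1) and let $Q$ grow. This shows that the edges of $\cT(\cP)$ longer than $r$ have intensity at most $\exp(-V_dr^d/2)$. Each edge has two ends, so
\begin{equation}\label{eq:new}
J:=\E\sum_{y\in\cN}\|y\|^2\leq2\int_0^\infty2re^{-V_dr^d/2}\dd r=2^{1+\gamma}\,\Gamma(1+\gamma)V_d^{-\gamma}.
\end{equation}

For $e=\{a,b\}$ we have $\|a\|^2+\|b\|^2=2\|m_e\|^2+|e|^2/2$. Also $\E\min_{y\in\cP}\|y\|^2=\Gamma(1+\gamma)V_d^{-\gamma}$. By \eqref{eq:lengths}, \eqref{eq:mid} and \eqref{eq:new},
\[
\Lambda_d\geq\frac{2V_d^{-\gamma}}{1+\gamma}+\frac{J-\Gamma(1+\gamma)V_d^{-\gamma}}2-J\geq s_dV_d^{-\gamma}.
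\]
Finally, $s_d>0$ if and only if $(\frac12+2^\gamma)\Gamma(2+\gamma)<2$. The left side increases with $\gamma\geq0$. At $\gamma=2/7$ it is less than $1.720\times1.157<2$. \qed

\subsection{A comparison inequality}

Let $\mathbb T$ be a flat torus, $\nu$ a bounded nonnegative function on it, and $\omega>0$ a constant. Put $U=\{\nu>\omega\}$ and $\nu_t=(1-t)\omega+t\nu$. Let $\Pi_t$ be a Poisson process with intensity $\nu_t$. Say that two points are \emph{separated} if exactly one of them lies in $U$.

Insert a point $z$ into $\Pi_t$. Let $n^+(z,t)$ be the number of its neighbors that are separated from $z$. Let $n^-(z,t)$ be the number of ends of deleted edges, counted with multiplicity, that are separated from $z$.

\begin{lem}\label{lem:compare}
If $\omega|\mathbb T|\geq\int\nu$, then
\begin{equation}\label{eq:compare}
\E H(\one_U,\Pi_1)\geq-3+\int_0^1\!\!\int_{\mathbb T}|\nu(z)-\omega|\;\E\big[n^-(z,t)-n^+(z,t)\big]\dd z\dd t .
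\end{equation}
\end{lem}

\begin{proof}
Suppose that inserting $z$ into a nonempty set creates edges to $y_1,\ldots,y_k$, and deletes edges with ends $a_1,\ldots,a_{2k-2}$. For any $\psi$, the change in $H(\psi,\cdot)$ is
\[
\sum_{i=1}^k\big(\psi(y_i)-\psi(z)\big)-\sum_{j=1}^{2k-2}\big(\psi(a_j)-\psi(z)\big),
\]
because the coefficient of $\psi(z)$ here is $k-2$. For $\psi=\one_U$, this equals $n^--n^+$ if $z\in U$ and $n^+-n^-$ otherwise. The perturbation formula states that
\[
\frac{\mathrm d}{\mathrm dt}\E H(\one_U,\Pi_t)=\int_{\mathbb T}(\nu(z)-\omega)\,\E\big[H(\one_U,\Pi_t\cup\{z\})-H(\one_U,\Pi_t)\big]\dd z .
\]
Since $\nu-\omega$ is positive exactly on $U$, integration in $t$ gives the double integral in \eqref{eq:compare}, apart from the contribution of $\Pi_t=\emptyset$. On that event the change is $-2\one_U(z)$ and $n^\pm=0$. With $m=\int\nu$, the event has probability at most $e^{-m}$, so it costs at most $2me^{-m}\leq1$.

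Finally, $H(1,S)=-2$ for nonempty $S$. Translation invariance of $\Pi_0$ therefore gives $\E H(\one_U,\Pi_0)\geq-2$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:degree}}

We prove a version that also covers the pooled sample under local alternatives. Theorem~\ref{thm:degree} is the case $\theta_N=0$, $v_N=u$ of part (a).

\begin{ppn}\label{ppn:array}
Suppose Assumption~\ref{ass} holds and $\theta_N\to0$. Let $\cZ_N$ consist of $N$ independent points with density $\phi_N=p_Nf+q_Nf_{\theta_N}$. Let $v_N$ be $C^1$ functions such that $0\leq v_N'\leq Cu'$, $|v_N(1)|\leq C$, and $v_N'\to u'$ locally uniformly on $(0,\infty)$. Put $H_N=H(v_N\circ f,\cZ_N)$.
\begin{enumerate}
\item[(a)] If $d\geq5$, then $\P(H_N\geq\lambda DN^{1-2/d})\to1$ for every real $\lambda<\Lambda_d$.
\item[(b)] If $d\geq2$, then $H_N=O_P(N^{1-1/d})$.
\end{enumerate}
\end{ppn}

\begin{proof}
We call the two cases of Assumption~\ref{ass} the compact case and the light-tailed case. Write $\phi_N=F_N\circ f$, where
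\[
F_N(s)=s\big(p_N+q_Ne^{\theta_Nu(s)-\kappa(\theta_N)}\big).
\]
Then $F_N(s)\to s$ and $F_N'(s)\to1$ locally uniformly on $(0,\infty)$. For large $N$,
\begin{equation}\label{eq:F}
\tfrac12\leq sF_N'(s)/F_N(s)\leq2\qquad(0<s\leq\sup f).
\end{equation}
In the compact case $\phi_N\leq Cf$. In the light-tailed case $|u(s)|\leq C(1+|\log s|)$ for $s\leq\sup f$, so $\phi_N\leq Cf^{3/4}$.

\smallskip
\emph{Step 1: Truncation.} Let $c_N=c_1$ in the compact case and $c_N=N^{-3}$ in the light-tailed case. Set
\begin{equation}\label{eq:layer}
\bar\psi_N(x)=\int_{c_N}^{\sup f}v_N'(c)\one\{f(x)>c\}\dd c\in[0,C\log N].
\end{equation}
With probability tending to one, $\bar\psi_N=v_N\circ f-v_N(c_N)$ on $\cZ_N$. In the compact case this holds everywhere. In the light-tailed case it follows from $\int_{\{f<c_N\}}\phi_N\leq CN^{-3/2}\int f^{1/4}$. Thus $H_N=H(\bar\psi_N,\cZ_N)+O_P(\log N)$.

\smallskip
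\emph{Step 2: Edge lengths.} We choose a function $L\geq1$ and a set $\Omega$. In the compact case, $L$ is a large constant and $\Omega$ is the closed $1/L$-neighborhood of $\{f\geq c_N\}$. In the light-tailed case, $L(x)=C(1+\|x\|)^C$ and $\Omega$ is the unit neighborhood of $\{f\geq c_N\}$, which lies in a ball of radius $(\log N)^C$. For suitable constants:
\begin{itemize}
\item[--] $\|\nabla\log f\|\leq L(z)$ on $B(z,1/L(z))$ for every $z\in\Omega$;
\item[--] $B(y,1/L(y))\subset\Omega$ whenever $f(y)\geq c_N$;
\item[--] $L(z)\leq CL(y)$ whenever $\|z-y\|\leq1$, and $\int_\Omega L^d\leq(\log N)^C$;
\item[--] for $j\in\{1,2\}$ with $j<d$, the functions $\phi_N^{1-j/d}L^j\one_\Omega$ have a common integrable bound.
\end{itemize}

Consider a Poisson process with intensity $\nu_t=(1-t)\omega+tN\phi_N$ near $\Omega$, where $\omega\geq0$ is a constant. For $z\in\Omega$, \eqref{eq:F} gives $\nu_t\geq e^{-2}\nu_t(z)$ on $B(z,1/L(z))$. Let $\ell(z)$ be the length of the longest edge at a point inserted at $z$. By (T2),
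\begin{equation}\label{eq:tail}
\P(\ell(z)\geq v)\leq C\exp\{-\nu_t(z)v^d/C\}\qquad(0\leq v\leq1/L(z)).
\end{equation}
Since $xe^{-x}$ is bounded, the Mecke formula gives, for each fixed $\delta\in(0,1]$,
\begin{equation}\label{eq:long}
\E\,\#\{\text{points }y\in\Omega:\ \ell(y)\geq\delta/L(y)\}\leq C\int_\Omega L^d\leq(\log N)^C .
\end{equation}
Both bounds also hold for $\cZ_N$, with $N\phi_N$ in place of $\nu_t$.

We can now prove (b). Root the tree at a point $o$, and let $x'$ be the parent of $x$. Then
\[
H(\bar\psi_N,\cZ_N)=\sum_{x\neq o}\big(\bar\psi_N(x')-\bar\psi_N(x)\big)-2\bar\psi_N(o).
\]
An edge $e$ with a nonzero term has an end $y$ with $f(y)>c_N$. If $|e|\leq1/L(y)$, the term is at most $CL(y)|e|$ in absolute value. By \eqref{eq:tail}, these terms have expected total at most $CN^{1-1/d}\int_\Omega\phi_N^{1-1/d}L$. By \eqref{eq:long}, the others have expected total at most $(\log N)^C$. This proves (b). From now on $d\geq5$.

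\smallskip
\emph{Step 3: Passing to a torus.} Let $M$ be a power of $N$ so large that $F_N(c_N)M^d\geq1$ and that $\phi_N$ has mass $o(1/N)$ outside $B(0,M/4)$. Put $\nu=N\phi_N\one_{B(0,M/4)}$, and let $\Pi$ be a Poisson process with intensity $\nu$.

One point changes $H(\bar\psi_N,\cdot)$ by $O(\log N)$. The Efron--Stein inequality, and a coupling in which $\cZ_N$ and $\Pi$ differ in $O(\sqrt N)$ points on average, give
\[
H(\bar\psi_N,\cZ_N)=\E H(\bar\psi_N,\Pi)+O_P(\sqrt N\log N).
\]
The error is $o_P(N^{1-2/d})$. So it suffices to show that
\begin{equation}\label{eq:goal}
\liminf_{N\to\infty}N^{2/d-1}\,\E H(\bar\psi_N,\Pi)\geq\Lambda_dD .
\end{equation}

The ball $B(0,M/4)$ embeds isometrically in the torus $\mathbb T$ of side $M$. For each $c\in(c_N,\sup f)$, apply Lemma~\ref{lem:compare} with $\omega_c=NF_N(c)$. By \eqref{eq:F}, the set $U$ is $\{f>c\}$. Using \eqref{eq:layer},
\begin{equation}\label{eq:master}
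\E H(\bar\psi_N,\Pi)\geq-C\log N+\int_{c_N}^{\sup f}\!\!v_N'(c)\int_0^1\!\!\int_{\mathbb T}|\nu(z)-\omega_c|\,\E[n^--n^+]\dd z\dd t\dd c .
\end{equation}

Fix $r>0$ and a compact set $\cK$. Take $\cK=\Omega$ in the compact case, and let $\cK$ be a closed ball in the light-tailed case. For $z\in\cK$ put $\rho=(Nf(z))^{-1/d}$, and let $m^\pm$ be the counts $n^\pm$ restricted to edges contained in $B(z,r\rho)$. Put $m^\pm=0$ for $z\notin\cK$. Then
\begin{equation}\label{eq:split}
n^--n^+\geq(m^--m^+)-(n^+-m^+).
\end{equation}
This is where the distant deleted edges are discarded.

\smallskip
\emph{Step 4: The main term.} For $z\in\cK$, substitute $c=f(z)+\rho s$. The counts $m^\pm$ are bounded, and they vanish unless $|s|$ is below a constant depending on $r$ and $\cK$. Uniformly in this range,
\[
v_N'(c)\to u'(f(z)),\qquad|\nu(z)-\omega_c|=N\rho|s|(1+o(1)).
\]
Fix $z$, $t$ and $s\neq0$. The process $\rho^{-1}(\Pi_t-z)$ has intensity tending to $1$ uniformly on bounded sets. It can therefore be coupled to agree with $\cP$ on any fixed ball, with probability tending to one, and Lemma~\ref{lem:local}(a) applies. If $\nabla f(z)\cdot a\neq s$, then for large $N$ the point $z+\rho a$ is separated from $z$ exactly when $s$ lies between $0$ and $\nabla f(z)\cdot a$. The integral of $|s|$ over this interval is $(\nabla f(z)\cdot a)^2/2$. By rotation invariance of $\cP$, it may be replaced in expectation by $\|\nabla f(z)\|^2\|a\|^2/(2d)$.

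Since $N\rho^2=N^{1-2/d}f(z)^{-2/d}$, bounded convergence shows that the contribution of $m^--m^+$ to \eqref{eq:master} is
\begin{equation}\label{eq:main}
N^{1-2/d}\Big(\frac{\Lambda_d^{(r)}}{2d}\int_\cK u'(f)\|\nabla f\|^2f^{-2/d}+o(1)\Big).
\end{equation}
Here $\Lambda_d^{(r)}$ is \eqref{eq:Lambda} restricted to edges contained in $B(0,r)$. By monotone convergence and \eqref{eq:new}, $\Lambda_d^{(r)}\to\Lambda_d$ as $r\to\infty$.

\smallskip
\emph{Step 5: The remaining new edges.} Call an edge counted by $n^+-m^+$ \emph{short} if $z\in\Omega$ and its length is at most $1/L(z)$. Otherwise call it \emph{long}.

Suppose there is a short edge $e$. Its ends are separated, so $\tau:=|\log(c/f(z))|\leq L(z)|e|\leq1$. By \eqref{eq:F},
\[
|\nu(z)-\omega_c|\leq CN\phi_N(z)\tau,\qquad\nu_t(z)\geq e^{-2}N\phi_N(z).
\]
Moreover $|e|\geq\max(\tau/L(z),r\rho\one_\cK(z))$ and $v_N'(c)\dd c\leq C\dd\tau$. By \eqref{eq:tail} and the degree bound, for large $N$ the short edges contribute at most
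\begin{align}
&C\int_\Omega N\phi_N\int_0^\infty\tau\exp\big\{-N\phi_N\max(\tau/L,r\rho\one_\cK)^d/C\big\}\dd\tau\dd z\notag\\
&\qquad\leq CN^{1-2/d}\Big(e^{-r^d/C}+\int_{\Omega\setminus\cK}\phi_N^{1-2/d}L^2\Big),\label{eq:short}
\end{align}
where $C$ does not depend on $r$ or $\cK$.

A long edge has an end $y\in U$. By the properties of $L$ and $\Omega$, its length is at least $\delta/L(y)$ for a fixed $\delta>0$. Also $|\nu(z)-\omega_c|\leq\nu_t(z)/\min(t,1-t)$. By the Mecke formula and \eqref{eq:long}, the contribution of long edges to the integral over $z$ in \eqref{eq:master} is at most $(\log N)^C/\min(t,1-t)$. It is also at most $N^C$, since $M$ is a power of $N$. Integrating the smaller bound over $t$, and then over $c$, gives at most $(\log N)^C$.

Combine this with \eqref{eq:master}--\eqref{eq:short}. Let $N\to\infty$, then $r\to\infty$, and in the light-tailed case let $\cK$ increase to $\R^d$. This gives \eqref{eq:goal}.
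\end{proof}

\section{Proofs of Theorems~\ref{thm:power} and~\ref{thm:fixed}}\label{app:power}

Both proofs use the \emph{mixture model}. It consists of $N$ independent pairs $(Z_i,\xi_i)$, where $\xi_i$ is Bernoulli$(q_N)$, and $Z_i$ has density $g$ if $\xi_i=1$ and $f$ otherwise. Given $\cZ_N=\{Z_1,\ldots,Z_N\}$, the labels $\xi_i$ are independent with means
\[
\pi_i=\frac{q_Ng(Z_i)}{p_Nf(Z_i)+q_Ng(Z_i)} .
\]
To pass to fixed sample sizes, choose a uniformly random set $S$ of $|\sum_i\xi_i-N_2|$ indices from the label class that is too large. Switch their labels. Then redraw their locations from the other density, using independent maximal couplings of $f$ and $g$. The result has the law of the two original samples, and $|S|=O_P(\sqrt{N_2})$.

\subsection{An expansion of the statistic}

Let $g=f_{\theta_N}$ and $w_N=e^{\theta_Nu-\kappa(\theta_N)}$. Then $\pi_i-q_N=p_Nq_N\theta_N\,v_N(f(Z_i))$, where
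\[
v_N=\frac{w_N-1}{\theta_N(p_N+q_Nw_N)},\qquad v_N'=\frac{w_N}{(p_N+q_Nw_N)^2}\,u' .
\]
We have $w_N/(p_N+q_Nw_N)^2\leq1/(4p_Nq_N)$ and $\kappa(\theta_N)/\theta_N\to\E u(f(X))$. Hence $v_N$ satisfies the hypotheses of Proposition~\ref{ppn:array}. Also $|v_N|\leq C(1+|u|)$, and $v_N\to u-\E u(f(X))$ pointwise. Let $\psi_N=v_N\circ f$ and $H_N=H(\psi_N,\cZ_N)$.

\begin{lem}\label{lem:expansion}
Under Assumption~\ref{ass} and \eqref{eq:pq}, and in the coupling above,
\begin{equation}\label{eq:expansion}
\frac{T_N-2N_1N_2/N}{\sqrt N}=\sigma W_N+(p_N-q_N)p_Nq_N\frac{\theta_NH_N}{\sqrt N}-2p^2q^2\sqrt N\,\theta_N^2\,(I+o_P(1)),
\end{equation}
where $W_N$ converges in distribution to $N(0,1)$.
\end{lem}

\begin{proof}
We split the edge count into a degree term and a quadratic term, as is done in \cite{CF,CCS}. Let $\zeta_i=\xi_i-q_N$, let $d_i$ be the degree of $Z_i$, and define
\[
G=(p_N-q_N)\sum_i(d_i-2)\zeta_i-2\sum_{\{i,j\}\in\cT}\zeta_i\zeta_j .
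\]
Note that $\one\{\xi_i\neq\xi_j\}=(\zeta_i-\zeta_j)^2$ and $\zeta_i^2=p_Nq_N+(p_N-q_N)\zeta_i$. With fixed sample sizes, $\sum_i\zeta_i=0$, and therefore $T_N=2p_Nq_N(N-1)+G$.

\smallskip
\emph{The coupling changes $G$ by $o_P(\sqrt N)$.} Since $\int|f-f_{\theta_N}|\to0$, only $o_P(\sqrt N)$ points move, and each move changes $G$ by $O(1)$. Switching the labels changes $G$ by $\pm\sum_{i\in S}\eta_i$, where
\[
\eta_i=(p_N-q_N)(d_i-2)-2\sum_{j:\{i,j\}\in\cT}\zeta_j,
\]
plus a bounded amount for each of the $O_P(1)$ edges inside $S$.

Given $\cZ_N$, the sums $\sum_i\xi_i\eta_i$ and $\sum_i(1-\xi_i)\eta_i$ have variance $O(N)$. Their conditional means are $O(1+\sum_i|\pi_i-q_N|)=o_P(N)$, because $\sum_i(d_i-2)=-2$. So the average of the bounded numbers $\eta_i$ over either label class is $o_P(1)$. As $S$ is a uniform subset of one class,
\[
\sum_{i\in S}\eta_i=|S|\,o_P(1)+O_P(|S|^{1/2})=o_P(\sqrt N).
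\]
It remains to study $G$ in the mixture model.

\smallskip
\emph{Fluctuations.} For a sample from $f$, $N^{-1}\sum_i(d_i-2)^2\to\Var(\Delta)$ in probability \cite{SSE,HP}. The same holds for $\cZ_N$, which can be coupled to differ from such a sample in $o_P(N)$ points. If all the $\pi_i$ were equal to $q_N$, the conditional variance of $G$ would be
\[
(p_N-q_N)^2p_Nq_N\sum_i(d_i-2)^2+4p_N^2q_N^2(N-1).
\]
The true conditional variance differs from this by $O(\sum_i|\pi_i-q_N|)$, so it is $N\sigma^2+o_P(N)$. Given $\cZ_N$, the variable $G$ is a sum of $O(N)$ bounded terms whose dependency graph has bounded degree. Such a sum is asymptotically normal when its variance is of order $N$ \cite{CS}. Hence $(G-\E[G\mid\cZ_N])/(\sigma\sqrt N)$ converges in distribution to $N(0,1)$.

\smallskip
\emph{The conditional mean.} We have
\[
\E[G\mid\cZ_N]=(p_N-q_N)p_Nq_N\theta_NH_N-2p_N^2q_N^2\theta_N^2\sum_{\{i,j\}\in\cT}\psi_N(Z_i)\psi_N(Z_j).
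\]
We must show that the last sum is $N(I+o_P(1))$. For any $\delta,R>0$, the number of edges longer than $\delta$ is less than the number of $\delta$-clusters. This is at most $C(1+R/\delta)^d$ plus the number of points outside $B(0,R)$. Thus only $o_P(N)$ edges are longer than $\delta$.

Let $\chi$ be Lipschitz with compact support. Matching each edge with its end farther from a root, we get
\[
\frac1N\sum_{\{i,j\}\in\cT}\chi(Z_i)\chi(Z_j)=\frac1N\sum_i\chi(Z_i)^2+o_P(1)=\int\chi^2f+o_P(1).
\]
Put $\psi=u\circ f-\E u(f(X))$. By dominated convergence, $\int(\psi_N-\chi)^2\phi_N\to\int(\psi-\chi)^2f$, which can be made arbitrarily small. The degree bound and the Cauchy--Schwarz inequality then allow us to replace $\chi$ by $\psi_N$ on the left and by $\psi$ on the right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

Let $p>q$ and $d\geq8$, and fix a finite $A'\in(0,A)$. By Proposition~\ref{ppn:array}(a), with probability tending to one,
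\[
(p_N-q_N)p_Nq_NH_N\geq\sigma A'N^{1-2/d}.
\]
On this event, for $\theta_N>0$, the right side of \eqref{eq:expansion} divided by $\sigma$ is at least
\begin{equation}\label{eq:drift}
W_N+N^{1/2-2/d}\theta_N\big\{A'-(B+o_P(1))N^{2/d}\theta_N\big\}.
\end{equation}
For $\theta_N<0$ it is at most \eqref{eq:drift}.

If $d=8$ and $N^{1/4}\theta_N\to h$, the second term in \eqref{eq:drift} tends to $A'h-Bh^2$. Letting $A'$ increase to $A$ proves (a).

Let $d\geq9$. If $N^{1/2-2/d}\theta_N\to h$, then $N^{2/d}\theta_N\to0$ and the second term tends to $A'h$. If $N^{1/2-2/d}\theta_N\to-\infty$, it tends to $-\infty$. If $N^{1/2-2/d}\theta_N\to+\infty$, it tends to $+\infty$ provided we choose $A'>B\limsup N^{2/d}\theta_N$. This proves (b).

By Proposition~\ref{ppn:array}(b), the middle term on the right of \eqref{eq:expansion} is $O_P(N^{1/2-1/d}|\theta_N|)$. It tends to zero in the first and third cases of (c). In the second case it is negligible compared with $\sqrt N\theta_N^2\to\infty$. This proves (c).

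If $p<q$, reversing the sign of $\theta_N$ restores the sign of the middle term, and the argument is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The passage from the mixture model to fixed sample sizes changes $T_N$ by $O_P(\sqrt{N_2})$, so we work in the mixture model. The function $\psi=u\circ f=g/f$ is bounded, and $\pi_i=q_N\psi(Z_i)+O(q_N^2)$. Given $\cZ_N$, the variance of $T_N$ is $O(N_2)$, and its mean is
\[
\sum_id_i\pi_i-2\sum_{\{i,j\}\in\cT}\pi_i\pi_j=2N_2+q_NH(\psi,\cZ_N)+O_P\big(\sqrt{N_2}+N_2^2/N\big).
\]
The set $\cZ_N$ can be coupled to differ from a sample from $f$ in $O_P(N_2)$ points, and $N_2\ll N^{1-2/d}$. By Theorem~\ref{thm:degree} and Proposition~\ref{ppn:constant}, there is $\delta>0$ such that $H(\psi,\cZ_N)\geq\delta N^{1-2/d}$ with probability tending to one. On this event,
\[
T_N-\frac{2N_1N_2}N\geq T_N-2N_2\geq\delta N_2N^{-2/d}-O_P\big(\sqrt{N_2}+N_2^2/N\big).
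\]
The first term on the right dominates when $N^{4/d}\ll N_2\ll N^{1-2/d}$. \qed

\begin{thebibliography}{99}

\bibitem{AS} D. Aldous and J. M. Steele, Asymptotics for Euclidean minimal spanning trees on random points, \emph{Probab. Theory Related Fields} 92 (1992), 247--258.

\bibitem{A1} K. S. Alexander, Percolation and minimal spanning forests in infinite graphs, \emph{Ann. Probab.} 23 (1995), 87--104.

\bibitem{A2} K. S. Alexander, Simultaneous uniqueness of infinite clusters in stationary random labeled graphs, \emph{Comm. Math. Phys.} 168 (1995), 39--55.

\bibitem{AB} F. Avram and D. Bertsimas, The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach, \emph{Ann. Appl. Probab.} 2 (1992), 113--130.

\bibitem{B19} B. B. Bhattacharya, A general asymptotic framework for distribution-free graph-based two-sample tests, \emph{J. R. Stat. Soc. Ser. B} 81 (2019), 575--602.

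\bibitem{B20} B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, \emph{Ann. Statist.} 48 (2020), 2879--2903. arXiv:1512.00384.

\bibitem{Chen} H. Chen, Dimension changes the scale-signal channel in nearest-neighbor two-sample testing, arXiv:2610.41271 (2026).

\bibitem{CCS} H. Chen, X. Chen and Y. Su, A weighted edge-count two-sample test for multivariate and object data, \emph{J. Amer. Statist. Assoc.} 113 (2018), 1146--1155.

\bibitem{CF} H. Chen and J. H. Friedman, A new graph-based two-sample test for multivariate and object data, \emph{J. Amer. Statist. Assoc.} 112 (2017), 397--409.

\bibitem{CS} L. H. Y. Chen and Q.-M. Shao, Normal approximation under local dependence, \emph{Ann. Probab.} 32 (2004), 1985--2028.

\bibitem{FR} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, \emph{Ann. Statist.} 7 (1979), 697--717.

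\bibitem{Henze} N. Henze, A multivariate two-sample test based on the number of nearest neighbor type coincidences, \emph{Ann. Statist.} 16 (1988), 772--783.

\bibitem{HP} N. Henze and M. D. Penrose, On the multivariate runs test, \emph{Ann. Statist.} 27 (1999), 290--298.

\bibitem{Kan} R. R. Kanekar, Power properties of the two-sample test based on the nearest neighbors graph, arXiv:2504.10719 (2025).

\bibitem{KL} H. Kesten and S. Lee, The central limit theorem for weighted minimal spanning trees on random points, \emph{Ann. Appl. Probab.} 6 (1996), 495--527.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{Lee} S. Lee, The central limit theorem for Euclidean minimal spanning trees I, \emph{Ann. Appl. Probab.} 7 (1997), 996--1020.

\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, \emph{J. Mach. Learn. Res.} 11 (2010), 2487--2531.

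\bibitem{Sch} M. F. Schilling, Multivariate two-sample tests based on nearest neighbors, \emph{J. Amer. Statist. Assoc.} 81 (1986), 799--806.

\bibitem{SSE} J. M. Steele, L. A. Shepp and W. F. Eddy, On the number of leaves of a Euclidean minimal spanning tree, \emph{J. Appl. Probab.} 24 (1987), 809--826.

\end{thebibliography}

\end{document}
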